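# The computational price of regression level set estimation in fixed dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider classification with example-dependent costs when the optimal decision region, a level set of the regression function, is a halfspace in $\mathbb R^d$. Minimizing the empirical cost by exhaustive search takes time $n^{\Theta(d)}$, and surrogate losses are used to avoid this search. We determine how much accuracy any method must give up to avoid it. Suppose the patterns are log-concave, the costs have a conditional moment of order $p\in(1,2]$, and the noise exponent is $\alpha\in[0,1]$. Up to factors $n^{\varepsilon}$, the minimax regret is $\rho_n=n^{-(p-1)/(p-\alpha)}$. We give an algorithm with regret $\rho_n^{(1+\alpha)/2}$ that runs in time almost linear in $n$ in every dimension. Assuming that learning with errors is nearly exponentially hard, any better exponent requires time $n^{d^{1-o(1)}}$. For statistical query algorithms we determine, unconditionally, the whole trade-off between these two rates.

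## 1 Introduction

In classification with example-dependent costs we observe $n$ independent copies of a pair $(X,Z)\in\mathbb R^d\times\mathbb R$. A classifier $g:\mathbb R^d\to\{-1,1\}$ guesses whether $Z$ exceeds a threshold $\gamma$, and pays $|Z-\gamma|$ when it is wrong. For instance, $Z$ may be the return on contacting a customer and $\gamma$ the price of the contact. Replacing $Z$ by $Z-\gamma$, we take $\gamma=0$. With $h(x)=E[Z\mid X=x]$, the regret of $g$ is
$$R(g)-R^*=E\big[|h(X)|\,1_{\{g(X)\ne \operatorname{sign}h(X)\}}\big]$$
(Scott, 2011, Lemma 1). Ordinary classification is the case $Z=\pm\frac12$.

Scott (2011), extending Bartlett et al. (2006), bounds this regret by a power of the regret for a surrogate loss. The power depends on the loss, the tails of the costs, and a noise exponent $\alpha$. Such bounds leave open whether a tractable method can be as accurate as direct minimization of the cost. The bounds for smooth losses lose a power. The bound for the hinge loss does not, but it calls for a function class that approximates a discontinuous minimizer. Some other loss or function class might avoid both difficulties.

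We settle this question for the basic model in which $h$ changes sign across a hyperplane and need not be smooth. For ordinary classification, or bounded conditional second moments, the optimal rates are as follows, up to factors $n^\varepsilon$.

| Running time | Regret | Regret when $\alpha=0$ |
|---|---|---|
| from $n^{1+\varepsilon}$ to $n^{d^{0.99}}$ | $n^{-(1+\alpha)/(4-2\alpha)}$ | $n^{-1/4}$ |
| $n^{\lambda d+O(1)}$, $\ \lambda\le\frac{2(1-\alpha)}{3(2-\alpha)}$ | $n^{-(1+\alpha)/(4-2\alpha)-3\lambda/4}$ | $n^{-(1+3\lambda)/4}$ |
| unlimited | $n^{-1/(2-\alpha)}$ | $n^{-1/2}$ |

All upper bounds are unconditional. The first row is optimal among all algorithms, under a standard cryptographic assumption. The second is optimal among statistical query algorithms.

The obstruction is a thin layer along the boundary, with $h$ positive on one side and negative on the other. The two sides nearly cancel, so a layer of width $b$ costs $b$ to misclassify but changes smooth averages by only $b^2$. The main work is to show that this is the only obstruction, and that no fast algorithm gets around it.

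Section 2 reviews related problems. Section 3 states the results, Section 4 discusses them, and Section 5 contains the proofs.

## 2 Related Problems

**Rates without computational constraints.** The rate $n^{-1/(2-\alpha)}$ for classes of finite VC dimension comes from the theory of Tsybakov (2004) and Massart and Nédélec (2006); see Hanneke et al. (2026) for the logarithmic factors. Our model also underlies maximum score estimation (Manski, 1975) and linear treatment choice (Kitagawa and Tetenov, 2018). The best halfspace can be found to accuracy $\epsilon$ in time about $\epsilon^{-d}$ (Matheny and Phillips, 2021). Tree estimators of level sets are fast, but their rate exponents tend to zero as $d$ grows (Willett and Nowak, 2007).

**Efficient learning of noisy halfspaces.** For halfspaces through the origin and $\alpha>0$, Diakonikolas et al. (2020b) reach regret $\epsilon$ with $(d/\epsilon)^{O(1/\alpha)}$ observations. Li and Zhang (2023) obtain the explicit dependence $\epsilon^{-(8-4\alpha)/(3\alpha-1)}$ when $\alpha>1/3$. For $\alpha=0$ and Gaussian patterns, Diakonikolas et al. (2021) use $\epsilon^{-O(\log d)}$ observations and time $2^{\operatorname{poly}(1/\epsilon)}\epsilon^{-O(\log d)}$. They also show that statistical query algorithms cannot be polynomial in both $d$ and $1/\epsilon$. These works aim at large $d$. We allow a factor $2^{\operatorname{poly}(d)}$ and obtain the optimal dependence on $\epsilon$. For $\alpha=0$ it is $\epsilon^{-4-o(1)}$, in both time and sample size.

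**Hardness.** Gaps between statistical and computational sample sizes are known for some high-dimensional halfspace problems (Daniely et al., 2013; Diakonikolas et al., 2023). Learning with errors has been used to rule out polynomial time learning with arbitrary marginals or arbitrary labels (Diakonikolas et al., 2022; Tiegel, 2023), building on Bruna et al. (2021). Our reduction concerns a problem that can be learned quickly, and identifies the exact exponent.

**Techniques.** We use the observation that the true affine function correlates with the label under every nonnegative reweighting (Diakonikolas et al., 2020a). We combine it with the economic cap coverings of Ewald et al. (1970) and Bárány and Larman (1988), which Arya et al. (2017) used to build search structures. The first step of our reduction is an exact form of the exchange of dimension for modulus due to Brakerski et al. (2013).

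## 3 Regret and Running Time

Fix $p\in(1,2]$, $\alpha\in[0,1]$ and $c_0\ge24$. Write $P(S)=P(X\in S)$ and $\nu(S)=E[|h(X)|1_S(X)]$. Let $\mathcal P_d$ be the set of distributions of $(X,Z)$ that satisfy the following conditions.

**(A)** There is a nonconstant affine function $\ell^*$ with $h\ell^*\ge0$.

**(B)** $E[|Z|^p\mid X]\le1$.

**(C)** The density of $X$ lies between $\mu/c_0$ and $c_0\mu$, for some isotropic log-concave density $\mu$.

**(D)** $P(S)\le c_0\,\nu(S)^\alpha$ for all measurable $S$.

The density $\mu$ is unknown. Condition (D) is the noise condition of Scott (2011), and it is empty when $\alpha=0$. For $\lambda\ge0$ define
$$a^*=\frac{p-1}{p-\alpha},\qquad a(\lambda)=\min\Big\{a^*,\ \frac{1+\alpha}{2}\,a^*+\frac{p+1}{2p}\,\lambda\Big\}.$$

Running time covers both training and evaluating the classifier at a point. As usual we describe algorithms with exact real numbers and ignore rounding.

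**Theorem 1.** *For every $\varepsilon>0$ there are an algorithm and a constant $K$, depending only on $(p,c_0,\varepsilon)$, with the following property. For all $d$ and $n$, the running time is at most $2^{Kd^K}n^{1+\varepsilon}$, and for every $\alpha$ and every distribution in $\mathcal P_d$,*
$$E[R(\hat g)-R^*]\le 2^{Kd^K}n^{-a(0)+\varepsilon}.$$

The algorithm does not need to know $\alpha$. When $\alpha=1$ we have $a(0)=a^*$, so speed costs nothing.

To show that $a(0)$ is optimal we use the learning with errors problem (Regev, 2009). Let $q$ be the least prime exceeding $N^4$. An algorithm receives as many independent pairs $(U,W)$ as it asks for, with $U$ uniform on $\mathbb Z_q^N$. In the *null* case, $W$ is uniform on $[0,1)$ and independent of $U$. In the *planted* case,
$$W=(U\cdot\sigma+e)/q \bmod 1,$$
where $e\sim\mathcal N(0,N^2)$ is independent of $U$, and $\sigma\in\mathbb Z^N$ is fixed and unknown with $\|\sigma\|_\infty\le N^2$.

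**(L)** There is no $c<1$ for which an algorithm running in time $2^{N^c}$ distinguishes the two cases with error probability at most $1/3$, for all large $N$ and all such $\sigma$.

The usual problem, with a uniform secret, reduces to this one with a short secret (Applebaum et al., 2009). All known algorithms take time $2^{\Omega(N)}$.

**Theorem 2.** *Assume (L). Let $\alpha<1$, $a>a(0)$, $\theta\in[0,1)$ and $K\ge1$. No algorithm has, for all $d$ and $n$, running time at most $2^{Kd^K}n^{Kd^\theta}$ and expected regret at most $2^{Kd^K}n^{-a}$ on $\mathcal P_d$. This holds even if $X$ is uniform on a cube and, when $p=2$, even if $Z=\pm\frac12$.*

In particular, consider any surrogate method, with any loss, kernel, basis or scheme of reweighting. If it runs in time polynomial in $n$ and $d$, Theorem 2 prevents it from attaining the minimax exponent when $\alpha<1$. At $\alpha=0$ the unavoidable loss is exactly a square root.

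We next consider larger budgets. A *statistical query algorithm* (Kearns, 1998) knows the law of $X$ and has unlimited computing power. It learns about $Z$ only by submitting functions $\phi:\mathbb R^d\times\mathbb R\to[0,1]$. Each is answered by an arbitrary number within $n^{-1/2}$ of $\sqrt{E\phi(X,Z)}$. This form of the oracle is due to Feldman (2017), and models the accuracy of an average of $n$ observations.

**Theorem 3.** *For every $\lambda\in[0,1]$ and $\varepsilon>0$ there are a constant $K$ and an algorithm with running time at most $2^{Kd^K}n^{\lambda d+3}$ and expected regret at most $2^{Kd^K}n^{-a(\lambda)+\varepsilon}$ on $\mathcal P_d$. A statistical query algorithm attains the same regret with that many queries.*

**Theorem 4.** *Fix $d\ge2$ and $\varepsilon>0$.*

1. *Let $\lambda\ge3/(d-1)$. For large $n$, every statistical query algorithm that makes at most $n^{\lambda(d-1)-3}$ queries has expected regret at least $n^{-a(\lambda)-\varepsilon}$, for some distribution in $\mathcal P_d$ and some valid answers.*
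2. *For large $n$, every estimator based on $n$ observations has expected regret at least $n^{-a^*-\varepsilon}$ for some distribution in $\mathcal P_d$.*

Since $a(1)=a^*$, the minimax exponent is $a^*$. The number of queries needed to attain it is $n^{\lambda^*d+O(1)}$, where $\lambda^*=p(1-\alpha)a^*/(p+1)$. For ordinary classification without a noise condition this is $n^{d/3+O(1)}$.

## 4 Conclusions

In this model, avoiding exhaustive search multiplies the rate exponent by $(1+\alpha)/2$. The factor does not depend on the tails of the costs, and under (L) no choice of surrogate improves it. The best tractable exponent is already available in almost linear time.

The results have several limits. The factor $2^{Kd^K}$ makes our algorithm impractical, and its output is a tree of polyhedral regions, not a halfspace. Theorem 2 is conditional and concerns algorithms whose constants grow at most like $2^{\operatorname{poly}(d)}$, whereas Theorem 4 holds for each fixed $d$. We claim the slope of $a(\lambda)$ only for statistical queries, since fast matrix multiplication can speed up similar searches by a constant factor in the exponent (Valiant, 2015).

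## 5 Proofs

Throughout, $C$ denotes constants that depend only on $p$ and $c_0$. Put $p'=p/(p-1)$ and
$$\rho_n=n^{-a^*},\quad \delta_n=\rho_n^\alpha,\quad \eta(t)=t^{1/p}n^{-1/p'},\quad \omega(t)=\sqrt{t\,\eta(t)}.$$
Direct calculation gives
$$\eta(\delta_n)=\rho_n\ge 1/n,\qquad \omega(1/n)=1/n,\qquad \max\{\rho_n,\omega(\delta_nn^{-\lambda})\}=n^{-a(\lambda)}.\tag{1}$$
The regret of $g$ on a set $S$ is
$$\operatorname{reg}_S(g)=\tfrac12E[(|h|-hg)1_S]=\nu(S\cap\{g\ne\operatorname{sign}\ell^*\}).$$
By (B), $|h|\le1$, so $\nu(S)\le P(S)$.

For the upper bounds, $x\lesssim y$ means $x\le2^{Kd^K}(\log n)^{Kd}y$ for some $K=K(p,c_0,\varepsilon)$. For any fixed $c>0$, the hidden factor is at most $2^{\operatorname{poly}(d)}n^c$.

Our algorithms split the data into $\operatorname{poly}(d)\log n$ batches of size $n'$, so $n\lesssim n'$. A batch is applied only to sets and functions determined by earlier batches, which may therefore be treated as fixed. Let $\Lambda=K_0d^{K_0}\log n$. We use at most $2^{\operatorname{poly}(d)}n^{d+3}$ concentration bounds, each failing with probability at most $Ce^{-\Lambda}$. This count does not depend on $K_0$. For large $K_0$ they all hold with probability at least $1-1/n$, and we argue on that event. Its complement adds at most $1/n$ to the expected regret. We may assume $n'\ge C\Lambda$, since otherwise the claimed bounds are trivial.

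We use two known tools. First, the median-of-means estimate of $E[Z\phi(X)]$ from one batch has error at most
$$C\,(E|\phi(X)|^p)^{1/p}(\Lambda/n')^{1/p'}\tag{2}$$
with probability at least $1-2e^{-\Lambda}$, by (B) and Lemma 2 of Bubeck et al. (2013).

Second, let $Q$ be convex with $P(Q)>0$, let $\ell\ne0$ be affine, and put $\|\ell\|_Q^2=E[\ell(X)^2\mid X\in Q]$. Then for all $t>0$,
$$P(|\ell|\le t\|\ell\|_Q\mid Q)\le Ct,\qquad P(|\ell|>t\|\ell\|_Q\mid Q)\le Ce^{-t/C}.\tag{3}$$
For log-concave laws, these are the inequality of Carbery and Wright (2001) in degree one and the standard tail bound. They transfer to our setting because $\mu$ restricted to $Q$ is log-concave, and the two conditional densities are within a factor $c_0^2$. We also have $\mu\le2^{8d}d^{d/2}$. See Lovász and Vempala (2007, Section 5) for this and for the tail bound.

The first lemma says that a convex cell either reveals a sign or is cheap to misclassify.

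**Lemma 1.** *Using the points of two batches that fall in a convex set $Q$, one can declare $Q$ positive, negative, sparse or quiet, so that the following hold.*

1. *A positive $Q$ contains a point with $\ell^*\ge0$, and a negative $Q$ a point with $\ell^*\le0$.*
2. *A sparse $Q$ has $P(Q)\lesssim1/n$.*
3. *A quiet $Q$ has $\nu(Q)\lesssim\omega(P(Q))$ and $P(Q)\lesssim\delta_n$.*

*Proof.* Declare $Q$ sparse if it contains fewer than $C_1\Lambda$ points of the first batch, where $C_1$ is a large constant. Chernoff's bound gives part 2. It also shows that otherwise the empirical mass $\hat P(Q)$ is within a factor 2 of $P(Q)$.

If $Q$ is not sparse, let $\varphi=(\varphi_0,\dots,\varphi_d)$ be a basis of the affine functions that is orthonormal for the empirical distribution of these points. We claim that
$$|c|/(C\Lambda^2)\le\|c\cdot\varphi\|_Q\le C|c|\qquad\text{for all }c\in\mathbb R^{d+1}.\tag{4}$$
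By (3) and the VC inequality for slabs, every affine $\ell$ satisfies $|\ell|\ge\|\ell\|_Q/C$ at half of the points. So the basis exists and the upper bound holds. By the tail bound in (3), each member of a fixed $\|\cdot\|_Q$-orthonormal basis is at most $C\Lambda$ in absolute value at all the points. The empirical norm of $\ell$ is therefore at most $C\Lambda\sqrt{d+1}\,\|\ell\|_Q$, which gives the lower bound.

With the second batch, estimate $E[Z\phi(X)]$ for the $2d+2$ nonnegative functions $\phi=\max(\pm\varphi_i,0)1_Q$. By (2) and (4), the errors are at most
$$\tau=C\hat P(Q)^{1/p}(\Lambda/n')^{1/p'}\lesssim\eta(P(Q)).$$
Declare $Q$ positive if some estimate exceeds $\tau$. Otherwise declare it negative if some estimate is below $-\tau$, and quiet if none is. A positive $Q$ has $E[h\phi]>0$ for some $\phi\ge0$, so $h>0$ somewhere in $Q$. With (A) and the symmetric argument, this proves part 1.

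If $Q$ is quiet, then $|E[h\varphi_i1_Q]|\le4\tau$ for all $i$. Scale $\ell^*$ so that $\|\ell^*\|_Q=1$. By (A) and (4),
$$E[|h||\ell^*|1_Q]=E[h\ell^*1_Q]\lesssim\eta(P(Q)).$$
Splitting $Q$ according to whether $|\ell^*|\le t$, and using (3), we get $\nu(Q)\lesssim tP(Q)+\eta(P(Q))/t$. The best $t$ gives $\nu(Q)\lesssim\omega(P(Q))$.

Finally, by (3) the set $S=Q\cap\{|\ell^*|\ge1/C\}$ has $P(S)\ge P(Q)/2$ for large $C$, and $\nu(S)\lesssim\eta(P(Q))$. Condition (D) gives $P(Q)\lesssim\eta(P(Q))^\alpha$, which rearranges to $P(Q)\lesssim\delta_n$. □

The next lemma uses a minimax comparison of median-of-means estimates, as in Lecué and Lerasle (2020).

**Lemma 2.** *Given a set $S$ and finitely many classifiers $g_i$, one can select $\hat g$ among them, using one batch and one estimate per pair, so that $\operatorname{reg}_S(\hat g)\le3\min_i\operatorname{reg}_S(g_i)+\Gamma\rho_n$ with $\Gamma\lesssim1$.*

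*Proof.* Let $r_i=\operatorname{reg}_S(g_i)$, and let $T_{ij}$ estimate $r_i-r_j=\frac12E[Z(g_j-g_i)1_S]$. By (D), $P(S\cap\{g_i\ne g_j\})\le c_0(r_i+r_j)^\alpha$. By (2), the error of $T_{ij}$ is $\lesssim(r_i+r_j)^{\alpha/p}n^{-1/p'}$. By Young's inequality it is at most $\frac14(r_i+r_j)+\Gamma'\rho_n$ with $\Gamma'\lesssim1$.

Choose $i$ to minimize $\max_jT_{ij}$, and let $i_0$ index the smallest regret. Then
$$\tfrac34r_i-\tfrac54r_{i_0}-\Gamma'\rho_n\le T_{ii_0}\le\max_jT_{i_0j}\le\tfrac12r_{i_0}+\Gamma'\rho_n,$$
and the claim follows. □

The third lemma removes $d$ from the exponent of the running time. At resolution $1/M$ there are about $M^d$ hyperplanes, but the errors they could cause fit into $O_d(M)$ small regions. A *box* is a parallelotope. Put $G=(10d)^{3d}$.

**Lemma 3.** *Divide a box $\Omega$ into $M^d$ congruent sub-boxes, where $M\ge G$, and let $S$ be a nonempty union of them. In time $M^{\operatorname{poly}(d)}$ one can construct at most $GM$ boxes, each of volume $(G/M)\operatorname{vol}\Omega$, with the following property. If a nonconstant affine $\ell$ is nonnegative somewhere in each sub-box of $S$, then one of these boxes contains $S\cap\{\ell\le0\}$.*

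*Proof.* We may take $\Omega=[0,1]^d$. Let $H$ be the convex hull of $S$, let $v=4d/M$, and let $\mathcal W$ consist of the $w\in(dM)^{-1}\mathbb Z^d$ with $\frac12\le\|w\|_1\le2$. For such $w$, a slab $\{t\le w\cdot x\le t+2/M\}$ meets $\Omega$ in volume at most $v$.

If $\operatorname{vol}H\ge v$, define for each $w\in\mathcal W$ the cap
$$D_w=\{x\in H:\ w\cdot x\le\min\nolimits_{x'\in H}w\cdot x'+2i/M\},$$
where $i\ge1$ is the least integer giving volume at least $v$. Then $\operatorname{vol}D_w\le2v$. If $\operatorname{vol}H<v$, let $H$ be the only cap.

Scale $\ell$ so that its gradient $w^*$ has $\|w^*\|_1=1$, and choose $w\in\mathcal W$ with $\|w-w^*\|_1\le1/M$. We have $\ell\ge-1/M$ on $S$, hence on $H$. If $x\in S$, $\ell(x)\le0$ and $x'\in H$, it follows that $w\cdot(x-x')\le2/M$. Thus $S\cap\{\ell\le0\}$ lies in one of the caps.

It remains to cover the caps, for which we follow the classical argument. For a cap $D$ with centroid $x$, put $B=(H-x)\cap(x-H)$. A centroid satisfies $x-D\subset d(D-x)$, so $D\subset x+dB$. At least half of the symmetric set $x+B$ lies in $D$, so $\operatorname{vol}B\le4v$.

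Choose a maximal family of caps whose sets $x+B/2$ are disjoint. Unless $H$ is the only cap, each of these subsets of $\Omega$ has volume at least $(2d)^{-d}v$. So the family has at most $GM$ members.

For any cap $D'$, with associated $x'$ and $B'$, the set $x'+B'/2$ meets $x+B/2$ for some member of the family. Translate so that $x=0$, and write $b/2=x'+b'/2$ with $b\in B$ and $b'\in B'$. If $z=x'+b''$ with $b''\in B'$, then $z\in H$ and
$$-z=(x'-b'')+2(-b)+2(x'+b')\in5H.$$
Hence $x'+B'\subset5B$. By symmetry $B'\subset5B$, and therefore $D'\subset x'+dB'\subset5dB$.

Finally, choose vertices $b_1,\dots,b_d$ of $B$ with the largest absolute determinant. By Cramer's rule, $B$ lies in the box $\{\sum t_ib_i:|t_i|\le1\}$, whose volume is at most $d!\operatorname{vol}B$. So $x+5dB$ lies in a box of volume at most $4v\,d!(5d)^d\le G/M$. Stretch one edge to obtain equality. Every step is a standard computation on $M^{\operatorname{poly}(d)}$ polytopes, each with $M^{\operatorname{poly}(d)}$ faces. □

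We turn to the distributions used for the lower bounds. Let $m=d-1$, and let $X=(y,s)$ be uniform on $[0,1]^m\times[-\frac12,\frac12]$. This law satisfies (C) after a fixed shift and dilation, which we suppress. Write $\bar P_f$ for the distribution with $Z=\pm\frac12$ and regression function $f$. Put $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Two standard facts are
$$\operatorname{TV}(P^n,P'^n)\le\sqrt n\,\mathsf H(P,P'),\qquad \big|\sqrt{E_P\phi}-\sqrt{E_{P'}\phi}\big|\le\mathsf H(P,P')\quad(0\le\phi\le1).\tag{5}$$

**Lemma 4.** *If $|f|\le\frac18$ and $|h-f|\le\frac18$, some distribution $P$ with this marginal and regression function $h$ satisfies (B) and $\mathsf H^2(P,\bar P_f)\le C\int|h-f|^{p'}$. When $p=2$ we may take $P=\bar P_h$.*

*Proof.* For $p=2$ this is immediate, since all label probabilities lie in $[\frac14,\frac34]$. In general, draw $(X,Z)$ from $\bar P_f$, and with probability $t=|2(h-f)(X)|^{p'}$ add $(h-f)(X)/t$ to $Z$. The added term has conditional mean $h-f$ and conditional $L_p$ norm at most $\frac12$. So (B) holds. Also $\mathsf H^2\le2\operatorname{TV}\le2Et$. □

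Fix $\varepsilon\in(0,\frac12)$ and set
$$\delta=\delta_nn^{-\varepsilon},\qquad t_0=\rho_n^{1-\alpha}/16,\qquad \mathcal B=\{|s|\le\delta\},\qquad f_\circ=\tfrac18\operatorname{sign}(s)1_{\mathcal B^c}.$$
Let $h_\pm=f_\circ\pm t_01_{\mathcal B}$. Given $r\in[1/n,\delta]$, put $b=\omega(r)n^{-\varepsilon}$ and $\kappa=b/r$. Then
$$b\ge n^{-1-\varepsilon},\qquad \kappa=(nr)^{-1/(2p')}n^{-\varepsilon}\le n^{-\varepsilon}.$$

Let $\Xi$ have density $2\pi\xi e^{-\pi\xi^2}$ on $(0,\infty)$. Differentiating the Fourier transform of the Gaussian gives
$$\psi(z):=E\sin(2\pi\Xi z)=\pi ze^{-\pi z^2},\qquad \int|\psi|=1.$$
Write $\psi=\psi_{\rm lo}+\psi_{\rm hi}$, where the terms are the contributions of $\{\Xi<\kappa\}$ and $\{\Xi\ge\kappa\}$. For $u\in\mathbb R^m$ with $\|u\|_1\le\frac12$, and $\beta\in[\frac12,1]$, define $\ell_u=s-\delta\,u\cdot y$ and
$$h_u=f_\circ+\Big(\frac\beta{16}\psi(\ell_u/b)+t_0\operatorname{sign}\ell_u\Big)1_{\mathcal B},\qquad f_u=f_\circ+\frac\beta{16}\psi_{\rm hi}(\ell_u/b)1_{\mathcal B}.$$
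Thus $h_u$ obeys the sign constraint (A), while $f_u$ keeps only the high frequencies of the layer.

**Lemma 5.** *For $n$ large, uniformly in $d,r,u,\beta$, there are $P_\pm,P_u\in\mathcal P_d$ with regression functions $h_\pm,h_u$ such that:*

1. *$\mathsf H^2(P_\pm,\bar P_{f_\circ})$ and $\mathsf H^2(P_u,\bar P_{f_u})$ are at most $Cn^{-1-\varepsilon}$.*
2. *Every $g$ with regret at most $b/256$ under $P_u$ has $\int_{\mathcal B}gf_u\ge b/64$.*

*Proof.* Take the distributions from Lemma 4. Condition (A) holds with $\ell^*=s\pm\delta$ or $\ell^*=\ell_u$. In each case $|h|\ge t_0$ almost everywhere on $\mathcal B$, and $|h|=\frac18$ elsewhere. For $S\subset\mathcal B$,
$$P(S)\le(2\delta)^{1-\alpha}(\nu(S)/t_0)^\alpha\le16\nu(S)^\alpha.$$
For $S\subset\mathcal B^c$ we have $P(S)\le8\nu(S)^\alpha$. Together these give (D).

A direct bound and one integration by parts give $|\psi_{\rm lo}(z)|\le\pi\kappa\min(\kappa,1/|z|)$ when $\kappa\le\frac13$. Integrating in $s$ first,
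$$\int_{\mathcal B}|\psi_{\rm lo}(\ell_u/b)|^{p'}\le Cr\kappa^{2p'}\le Cn^{-1-\varepsilon},\qquad \int_{\mathcal B}|\psi_{\rm lo}(\ell_u/b)|\le Cb\kappa\log n=o(b).$$
By (1), $\rho_n^{1-\alpha}=(n\delta_n)^{-1/p'}$, so $\delta t_0^{p'}\le n^{-1-\varepsilon}$. Part 1 now follows from Lemma 4.

Since $|\delta u\cdot y|\le\delta/2$ and $b/\delta\le\kappa\to0$, we have $\int_{\mathcal B}|\psi(\ell_u/b)|=b(1-o(1))$. Also $|h_u|\ge|\psi(\ell_u/b)|/32$ on $\mathcal B$. Regret at most $b/256$ therefore implies $\int_{\mathcal B}g\,\psi(\ell_u/b)\ge b(\frac34-o(1))$. Subtracting the contribution of $\psi_{\rm lo}$ leaves at least $b/2$. Multiplying by $\beta/16$ proves part 2. □

### 5.1 Proof of Theorem 1

Assume $\varepsilon\le1$. Put $k=\lceil24/\varepsilon\rceil$, $M=G^{k+1}$ and $J=\lceil\log n/(k\log G)\rceil$, so that $n^{1/k}\le G^J\le Gn^{1/k}$. Let $\Omega_0=[-\Lambda,\Lambda]^d$. Then $P(\Omega_0^c)\lesssim1/n$ and $\operatorname{vol}\Omega_0\lesssim1$. We describe the algorithm on any convex set $D_0\subset\Omega_0$.

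*Growing the tree.* Each node has a box $\Omega$ and a convex domain $D\subset\Omega$. The root is $(\Omega_0,D_0)$. At a node of depth less than $J$:

1. Divide $\Omega$ into $M^d$ sub-boxes. Their intersections with $D$ are the *cells*. Apply Lemma 1 to each cell.
2. If there are positive cells, apply Lemma 3 to the union of their sub-boxes. Each resulting box $\Omega'$ gives a *positive child* $(\Omega',D\cap\Omega')$.
3. Form *negative children* from the negative cells in the same way.

*Assembling the classifier.* We define a classifier on each domain, working upward. At depth $J$ it equals $-1$. At other nodes it equals $-1$ on sparse and quiet cells. On the union $S_+$ of the positive cells, each positive child offers a candidate, equal to its own classifier on its domain and to $+1$ elsewhere. We select one by Lemma 2 with $S=S_+$. The negative cells are treated symmetrically. Each depth uses fresh batches in both passes.

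*Regret.* Let $E_j$ be the largest regret of a classifier of depth $j$ on its domain, and let $E_{\rm q}$ be the largest regret incurred on a quiet cell. A box of depth $j$ has volume $G^{-kj}\operatorname{vol}\Omega_0$, hence probability $\lesssim G^{-kj}$. In particular $E_J\lesssim1/n$.

By Lemmas 1 and 3, the domain of some positive child contains $S_+\cap\{\ell^*\le0\}$. Its candidate has regret at most $E_{j+1}$ on $S_+$. The same holds for the negative cells, using $-\ell^*$. Lemma 2 gives
$$E_j\le6E_{j+1}+\Gamma(E_{\rm q}+\rho_n),\qquad\Gamma\lesssim1,$$
where $\Gamma$ absorbs the number $M^d$ of cells. Since $6^J\le G^J$,
$$E_0\lesssim n^{1/k}(E_{\rm q}+\rho_n).\tag{6}$$
Lemma 1 bounds $E_{\rm q}$, and we obtain
$$E_0\lesssim n^{1/k}\big(\omega(\min\{\delta_n,P(D_0)\})+\rho_n\big).\tag{7}$$
Take $D_0=\Omega_0$ and predict $-1$ outside it. By (1), the regret is $\lesssim n^{-a(0)+1/k}$.

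*Time.* A node has at most $2GM\le G^{k+3}$ children, so depth $j$ has at most $G^{(k+3)j}$ nodes. Each node passes to each child the points of unused batches that lie in the child's domain. By Chernoff's bound, a node of depth $j$ receives $\lesssim nG^{-kj}+1\lesssim nG^{-kj}$ points.

Evaluating a classifier follows one path of the tree and costs $\lesssim1$. So the work at a node is $\lesssim nG^{-kj}$, and the total is $\lesssim nG^{3J}\lesssim n^{1+3/k}$. If this budget is exceeded, which happens only when a concentration bound fails, we stop and output a constant classifier. □

### 5.2 Proof of Theorem 2

Suppose such an algorithm exists. Choose $\varepsilon>0$ with $3\varepsilon<\min(a,a^*)-a(0)$. Given $N$, set
$$m=\lceil N^{1/(4K)}\rceil,\quad l=\lceil N/m\rceil,\quad L=q^l,\quad n=\lceil(2mL)^{1/\varepsilon}\rceil,\quad r=\frac{\delta}{2mL},$$
and $d=m+1$. Then $\log n$ has order $(N/m)\log N$, so $2^{Kd^K}=n^{o(1)}$. Also $r\ge\delta_nn^{-2\varepsilon}$, so $\omega(r)\ge n^{-a(0)-2\varepsilon}$. By (1), it follows that $r\ge1/n$ and $b\ge n^{-a(0)-3\varepsilon}$.

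Pad $\sigma$ with zeros and each $U$ with fresh uniform entries, and index both by pairs $(i,j)$ with $1\le i\le m$ and $1\le j\le l$. Write $\chi(t)=\exp(2\pi\sqrt{-1}\,t)$. We convert the pairs $(U,W)$ into training data in three steps.

*Step 1: reducing the dimension.* Let $q_0=\lfloor q/2\rfloor$, and let
$$F(t)=\sum_{|k|<q_0}(1-|k|/q_0)\chi(kt)$$
be the Fejér kernel, which satisfies $0\le F\le q_0$. Given $U$, draw $v_1,\dots,v_m\in[0,1)$ independently, with $v_i$ having density
$$\prod_{j=1}^lF(U_{ij}/q-q^{j-1}v_i).$$
This integrates to one, because $\sum_jk_jq^{j-1}=0$ with $|k_j|<q$ forces every $k_j$ to vanish. It is bounded by $L$, so rejection sampling takes at most $L$ trials on average.

For real $t$ and any integer $k$ with $|k|\le N^2$, orthogonality of characters gives
$$\frac1q\sum_{x\in\mathbb Z_q}F(x/q-t)\chi(kx/q)=(1-|k|/q_0)\chi(kt).$$
Taking $k=0$ shows that $v$ is uniform on $[0,1)^m$. Given $v$, the $U_{ij}$ are independent, with probabilities $F(x/q-q^{j-1}v_i)/q$. Taking $k=\sigma_{ij}$ shows that, in the planted case,
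$$E[\chi(W)\mid v]=\beta\chi(w\cdot v),\qquad w_i=\sum_j\sigma_{ij}q^{j-1},\qquad \beta=e^{-2\pi^2N^2/q^2}\prod_{i,j}\Big(1-\frac{|\sigma_{ij}|}{q_0}\Big).$$
Here $w\in\mathbb Z^m$ and $\|w\|_\infty\le L$. Since $\|\sigma\|_1\le N^3$, we have $\beta\in[\frac12,1]$ for large $N$. In the null case the conditional expectation is zero.

*Step 2: changing the frequency.* Let $T\ge1$ be real. Draw $(v,W)$ as in Step 1, draw $z$ uniformly from $\{0,\dots,\lceil T\rceil-1\}^m$, and set $y=(v+z)/T$. Repeat until $y\in[0,1)^m$. Each trial succeeds with probability $(T/\lceil T\rceil)^m\ge2^{-m}$, and the accepted $y$ is uniform. Since $w\cdot z$ is an integer,
$$E[\chi(W)\mid y]=\beta\chi(Tw\cdot y)$$
in the planted case. In the null case the expectation is again zero.

*Step 3: building the layer.* Draw $s$ uniformly from $[-\frac12,\frac12]$, and draw $\Xi$ independently. If $|s|>\delta$ or $\Xi<\kappa$, draw $y$ uniformly and draw $Z=\pm\frac12$ with mean $f_\circ$. Otherwise run Step 2 with $T=r\Xi/b\ge1$, and draw $Z=\pm\frac12$ with mean $\frac1{16}\sin2\pi(\Xi s/b-W)$.

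In the planted case the second branch gives
$$E[Z\mid y,s,\Xi]=\frac\beta{16}\sin(2\pi\Xi\,\ell_u/b),\qquad u=\frac{w}{2mL},\qquad\|u\|_1\le\tfrac12.$$
In both branches $y$ is uniform given $(s,\Xi)$, so $\Xi$ is independent of $X=(y,s)$. Averaging over $\Xi$ shows that $(X,Z)$ has law exactly $\bar P_{f_u}$ in the planted case, and $\bar P_{f_\circ}$ in the null case.

*The test.* Run the supposed algorithm on $n$ simulated observations, enforcing its time limit, and let $g$ be its output. Under $P_u$ the expected regret would be at most $n^{-a+o(1)}=o(b)$. By Markov's inequality, (5) and Lemma 5, in the planted case
$$E[Zg(X)1_{\mathcal B}(X)\mid g]=\int_{\mathcal B}gf_u\ge b/64$$
with probability $1-o(1)$, where $(X,Z)$ is a fresh simulated observation. In the null case this expectation is zero for every $g$. Since $b\ge n^{-1-\varepsilon}$, an average over $n^3$ fresh observations separates the two cases with probability $1-o(1)$.

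Simulation takes expected time $n^{O(1)}$, and may be cut off at $n$ times that bound. The logarithm of the total running time is therefore
$$O(d^K+d^\theta\log n)=O\big(N^{1-(1-\theta)/(4K)}\log N\big).$$
This contradicts (L). Only uniform marginals were used, and for $p=2$ only labels $\pm\frac12$. □

### 5.3 Proof of Theorem 3

We modify the algorithm of Section 5.1 only on its quiet cells. Let $Q$ be such a cell, with basis $\varphi$ from Lemma 1. Take an $n^{-\lambda}$-net of the unit sphere of $\mathbb R^{d+1}$, of size $2^{\operatorname{poly}(d)}n^{\lambda d}$. For each $c$ in the net, form the convex set
$$D_c=Q\cap\{|c\cdot\varphi|\le\Lambda^2n^{-\lambda}\}.$$
By (3), (4) and Lemma 1, $P(D_c)\lesssim\delta_nn^{-\lambda}$. Define a candidate on $Q$ by running the unmodified algorithm on $D_c$, and predicting $\operatorname{sign}(c\cdot\varphi)$ on $Q\setminus D_c$. All these auxiliary runs proceed in parallel and share one fresh set of batches.

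Write $\ell^*$ as a positive multiple of $c^*\cdot\varphi$ with $|c^*|=1$, and let $c$ be the nearest point of the net. On $Q\setminus D_c$, the functions $c\cdot\varphi$ and $\ell^*$ have the same sign unless $|\varphi|>\Lambda^2$. By (3) and (4), this has probability $\lesssim1/n$. By (7) and (1), the candidate for $c$ has regret $\lesssim n^{-a(\lambda)+1/k}$ on $Q$.

Select a candidate by a knockout tournament. In each round, apply Lemma 2 with a fresh batch to groups of at most $\lceil\sqrt n\,\rceil$ candidates. There are $\operatorname{poly}(d)$ rounds, and each multiplies the best regret by at most 3, up to an additive term $\lesssim\rho_n$. Hence $E_{\rm q}\lesssim n^{-a(\lambda)+1/k}$. By (6), the total regret is $\lesssim n^{-a(\lambda)+2/k}$.

There are $\lesssim n^{1+3/k}$ quiet cells. For each, the auxiliary runs cost $\lesssim n^{\lambda d+1+3/k}$ and the tournament costs $\lesssim n^{\lambda d+3/2}$. Since $k\ge24$, the stated time bound follows.

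A statistical query algorithm can generate patterns itself, so we only need to replace the estimates (2). Let $Y=Z\phi(X)$, scaled so that $E|\phi|^p=1$. Then $E|Y|^p\le1$. Query
$$\phi_0=Y1_{\{0<Y\le1\}},\qquad \phi_j=2^{-j}Y1_{\{2^{j-1}<Y\le2^j\}}\quad(2\le2^j\le n^{1/p}).$$
We have $E\phi_j\le4\cdot2^{-jp}$. The squared answer has error at most $2\sqrt{E\phi_j/n}+1/n$, which after multiplication by $2^j$ is at most $5n^{-1/p'}$. The omitted tail contributes at most $2n^{-1/p'}$. Treating $-Y$ in the same way, we estimate $EY$ to within $Cn^{-1/p'}\log n$ by $O(\log n)$ queries. With the threshold in Lemma 1 enlarged accordingly, the analysis is unchanged. □

### 5.4 Proof of Theorem 4

It suffices to prove the bounds with $3\varepsilon$ in place of $\varepsilon$, for all small $\varepsilon$.

The regrets of any classifier under $P_+$ and $P_-$ add up to at least $2\delta t_0=\rho_nn^{-\varepsilon}/8$. By Lemma 5 and (5), samples from both are within total variation $o(1)$ of a sample from $\bar P_{f_\circ}$. This proves part 2. By (5), the exact answers for $\bar P_{f_\circ}$ are also valid answers for both $P_+$ and $P_-$. This proves part 1 when $a(\lambda)=a^*$.

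Now suppose $a(\lambda)+\varepsilon\le a^*$. Take $\beta=1$ and $r=\delta n^{-\lambda}$. By (1), $r\ge1/n$ and $b\ge n^{-a(\lambda)-2\varepsilon}$. Let $u$ be uniform on $[0,\frac1{2m}]^m$, and put $\Theta=(2m)^mn^{-\lambda m}$. We claim that every $\Delta\in L_2(\mathcal B)$ satisfies
$$E_u\Big(\int_{\mathcal B}\Delta f_u\Big)^2\le\frac{b\,\Theta}{256}\,\|\Delta\|_2^2.\tag{8}$$

To see this, let $\Psi(s)=\psi_{\rm hi}(s/b)$. Its Fourier transform is integrable and supported on $\{|\xi|\ge1/r\}$, and $\|\Psi\|_2^2\le b\|\psi\|_2^2\le b$. Extend $\Delta$ by zero. Fourier inversion gives
$$\int\Delta(y,s)\Psi(s-\delta u\cdot y)\,dy\,ds=\int_{|\xi|\ge1/r}\hat\Psi(\xi)\hat\Delta(\xi\delta u,-\xi)\,d\xi.$$
For $|\xi|\ge1/r$, the vector $\xi\delta u$ has density at most $(2mr/\delta)^m=\Theta$. The Cauchy–Schwarz inequality and Plancherel's theorem now give (8).

Fix the algorithm's random choices, and run it with the exact answers for $\bar P_{f_\circ}$. This determines a list of queries and an output $g$, none of which depends on $u$. Write $E_\circ$ and $\bar E_u$ for expectations under $\bar P_{f_\circ}$ and $\bar P_{f_u}$. For a query $\phi$, let $\Delta(x)=\phi(x,\frac12)-\phi(x,-\frac12)$ on $\mathcal B$. Then
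$$\bar E_u\phi-E_\circ\phi=\int_{\mathcal B}\Delta f_u,\qquad \|\Delta\|_2^2\le2E_\circ\phi.$$
If $E_\circ\phi=0$, the two expectations agree. Otherwise their square roots differ by at most $|\int_{\mathcal B}\Delta f_u|/\sqrt{E_\circ\phi}$. By (8), this exceeds $\frac12n^{-1/2}$ with probability at most $8n\Theta$ over $u$. When it does not, Lemma 5 and (5) show that the answer is valid for $P_u$.

Applying (8) with $\Delta=g$ shows that $\int_{\mathcal B}gf_u\ge b/64$ with probability at most $16\Theta/b\le16n^2\Theta$. There are at most $n^{\lambda m-3}$ queries, and $\lambda m\ge3$. So these exceptional events have total probability at most $(2m)^m(8n^{-2}+16n^{-1})=o(1)$.

Let the oracle for $P_u$ give the answer for $\bar P_{f_\circ}$ whenever that answer is valid, and the exact answer otherwise. With probability $1-o(1)$ over $u$, the algorithm outputs $g$, and by Lemma 5 its regret exceeds $b/256$. Averaging over the algorithm's random choices, some $u$ gives expected regret at least $b/512\ge n^{-a(\lambda)-3\varepsilon}$. □
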